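# The Cost of Confidence in Large-Scale Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Random embedding reduces a black-box problem with $n$ variables and effective dimension $d$ to a $d$-dimensional one, but the reduction can fail. The usual remedy is to repeat the whole search with new embeddings. This paper determines when that repetition can be avoided. For Lipschitz objectives on a box with an interior optimizer of bounded norm, the answer changes at near-optimality dimension $\beta=1$.

If $\beta\ge1$, a sure guarantee of regret $\epsilon$ costs $\Theta(n\epsilon^{-\beta})$ evaluations. Multiple runs are then optimal at every failure probability $\delta$, up to an iterated logarithm. If $0<\beta<1$, the optimal cost is the sum $\Theta(\epsilon^{-\beta}+\min\{n,\ln(1/\delta)\})$, attained by a new algorithm, EmbeddedSieve. The same holds at $\beta=0$ with $\ln(1/\epsilon)$ in place of $\epsilon^{-\beta}$. The main tool is a lower bound on the probability that a Gaussian vector with arbitrary correlations has no coordinate in a short interval.

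## 1 Introduction

**Problem.** We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal X=[-1,1]^n,$$

where only exact values of $f$ can be queried and $f$ varies along an unknown subspace of dimension $d$. Write $f^*$ for the minimum and $f_v^*$ for the best of $v$ evaluations. The *regret* is $r(v)=f_v^*-f^*$. We ask how large $v$ must be to ensure $r(v)\le\epsilon$ with probability at least $1-\delta$, including the case $\delta=0$.

**Related Work.** Two lines of research bear on this question.

*Embedding* methods search a random low-dimensional subspace, by Bayesian optimization (Wang et al. 2013) or by an optimistic tree (Qian and Yu 2016). Cartis and Otemissov (2022) and Cartis, Massart, and Otemissov (2023) sharpened the analysis of the success probability and treated bound constraints. In this *multiple-run* framework, confidence $1-\delta$ multiplies the cost of a search by about $\ln(1/\delta)$. Sunkara and Tripathy (2025) instead learn the subspace before partitioning it.

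Al-Dujaili and Suresh (2017) proposed to leave the multiple-run framework and to replace its probabilistic guarantee by a finite-time one. Their EmbeddedHunter algorithm shares one tree among all embeddings and is analyzed through a near-optimality dimension. Its bound contains a non-decreasing term for the variation among embeddings, so it does not in general tend to zero. This leaves open whether any algorithm can achieve their two aims.

*Lower bounds* of order $\epsilon^{-d}$ are classical (Nemirovski and Yudin 1983), and linear algebra forces a deterministic method to make about $n$ queries. Together these give only a sum. Mayer, Ullrich, and Vybíral (2015) and Doerr and Mayer (2021) proved curses of dimensionality for the uniform recovery of ridge functions. Krieg (2026) compared deterministic and randomized optimization over convex symmetric classes, which excludes ours. The closest result in spirit is the price of determinism of Peng, Tang, and Jia (2026) for stationary points of smooth functions. Their hard instances hide many directions in succession, which is not possible when $d$ is fixed.

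**Our Contributions.** Put

$$T_\beta(\epsilon)=\begin{cases}\epsilon^{-\beta},&\beta>0,\\ \ln(1/\epsilon),&\beta=0,\end{cases}\qquad \Lambda=\min\Big\{n,\ln\frac1\delta\Big\},\qquad \ell=1+\ln\ln\frac1{\max\{\epsilon,\delta\}}.$$

Theorem 2 gives the following minimax budgets over all adaptive algorithms.

| | $0\le\beta<1$ | $1\le\beta\le d$ |
|---|---|---|
| Sure guarantee | $\Theta(T_\beta(\epsilon)+n)$ | $\Theta(n\epsilon^{-\beta})$ |
| Confidence $1-\delta$ | $\Theta(T_\beta(\epsilon)+\Lambda)$ | $O(\epsilon^{-\beta}\Lambda)$ and $\Omega\big(\epsilon^{-\beta}\min\{n,\ln(1/\delta)/\ell\}\big)$ |

The case $\beta=d$ places no restriction on the near-optimal set. The upper bounds in the right column are the known restart principle, adapted to the box and derandomized with standard tools. The main new results are the lower bounds in that column and the additive upper bounds in the left column. We do not know whether the factor $\ell$ can be removed.

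Section 2 proves the Gaussian inequality behind the lower bounds. Section 3 describes the algorithms, and Section 4 gives their analysis together with the lower bounds. The remaining proofs are in the supplemental material after the references.

## 2 Random Embeddings Meet Plank Coverings

Suppose that $f$ is constant except for a narrow dip where $\langle u,x\rangle\approx t$, with $u$ unknown. A query $x_i$ that misses the dip rules out only those $u$ in the *plank* $\{u:|\langle u,x_i\rangle-t|<\epsilon\}$. An algorithm with high confidence must therefore cover nearly all directions by planks. This section bounds how much it must leave uncovered.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the semidefinite order, and $t_+=\max\{t,0\}$. A set is *$\gamma$-separated* if its pairwise distances are at least $\gamma$. By comparing volumes, a ball of radius $t$ in $\mathbb R^d$ contains at most $(1+2t/\gamma)^d$ points of such a set.

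The parameters $d,\beta,R,\eta,C_0$ of the assumptions are fixed and known to the algorithm. The constants $c,C>0$ and the asymptotic notation may depend on them, but never on $n$, $\epsilon$ or $\delta$.

**Assumption 1 (Low effective dimension).** $f(x)=g(Ux)$, where $U\in\mathbb R^{d\times n}$ has orthonormal rows and $g:\mathbb R^d\to\mathbb R$ is 1-Lipschitz.

**Assumption 2 (Bounded interior optimizer).** Some global optimizer $x^*$ satisfies $\|x^*\|\le R$ and $\|x^*\|_\infty\le1-\eta$, where $R\ge1$ and $0<\eta\le1/2$.

**Theorem 1 (Avoiding an interval).** *Let $x_1,\dots,x_N\in\mathbb R^k$ satisfy $\|x_i\|^2\le V$, where $V\ge1$. Let $0<\epsilon\le1/2$, $m\ge\max\{1,\epsilon N\}$ and $L=V\min\{128m,\,8\ln(2/\epsilon)\}$. For $G\sim\mathcal N(0,I_k)$,*

$$\mathbb P\big(|\langle G,x_i\rangle-1|\ge\epsilon\ \text{ for all } i\big)\ge(eL)^{-8m}.$$

*If $k\ge100m$, then with probability at least $\frac12(eL)^{-8m}$ this event holds together with $\sqrt k/2\le\|G\|\le2\sqrt k$.*

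For orthonormal $x_i$ the probability is $e^{-\Theta(\epsilon N)}$. Thus no choice of correlations does much better than independence at hitting the interval.

We need two lemmas. The first is a Gaussian form of the sign argument of Bang (1951). Volume versions of Bang's theorem were obtained by Bakaev and Polyanskii (2026) and Bakaev and Yehudayoff (2026). Here we use the fact that the width of each plank is proportional to its distance from the origin.

**Lemma 1.** *Let $w_1,\dots,w_N\in\mathbb R^k$ be unit vectors, let $\epsilon,t_1,\dots,t_N>0$, and put $B=\epsilon\sum_iw_iw_i^\top$. If $4B\prec I$ and $u\sim\mathcal N(0,(I-4B)^{-1})$, then*

$$\mathbb P\big(|\langle u,w_i\rangle-t_i|\ge\epsilon t_i\ \text{ for all } i\big)\ge\det(I-4B)^{1/2}.$$

*Proof.* The set $\Omega$ of admissible $u$ is the disjoint union, over $S\subseteq\{1,\dots,N\}$, of the sets

$$\Omega_S=\{u:\ \langle u,w_i\rangle\ge(1+\epsilon)t_i\text{ for }i\in S,\ \ \langle u,w_i\rangle\le(1-\epsilon)t_i\text{ for }i\notin S\}.$$

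Put $\theta_i=2\epsilon t_i$ and $h_S=\sum_{i\in S}\theta_iw_i$. Given $z\in\mathbb R^k$, choose $S$ to maximize $\frac12\|z+h_S\|^2-\sum_{i\in S}\theta_it_i$, and let $u=z+h_S$. Removing an index $i\in S$ cannot increase this quantity, so

$$\theta_i\big(\langle u,w_i\rangle-\theta_i/2-t_i\big)\ge0.$$

Adding an index $i\notin S$ cannot increase it either, so

$$\theta_i\big(\langle u,w_i\rangle+\theta_i/2-t_i\big)\le0.$$

Hence $u\in\Omega_S$. The translates $\Omega_S-h_S$ therefore cover $\mathbb R^k$.

For $u\in\Omega_S$ and $i\in S$ we have $0<t_i\le\langle u,w_i\rangle$. It follows that $\langle u,h_S\rangle\le2u^\top Bu$, and so $\|u-h_S\|^2\ge u^\top(I-4B)u$. Consequently

$$(2\pi)^{k/2}\le\sum_S\int_{\Omega_S}e^{-\|u-h_S\|^2/2}\,du\le\int_\Omega e^{-u^\top(I-4B)u/2}\,du=\frac{(2\pi)^{k/2}\,\mathbb P(u\in\Omega)}{\det(I-4B)^{1/2}}.\qquad\square$$

The second lemma enforces the condition on $B$ by giving up about $\epsilon N$ dimensions. The change of variables is a regularized radial isotropic position (Barthe 1998; Forster 2002), whose equation also defines the regularized Tyler estimator (Sun, Babu, and Palomar 2014). Normalizing before applying Bang's argument is an idea of Ball (1991).

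**Lemma 2.** *For any $x_1,\dots,x_N\in\mathbb R^k$ and $0<\epsilon\le1$ there is a matrix $0\preceq\Gamma\preceq I$ with $\operatorname{tr}(I-\Gamma)\le8\epsilon N$ and the following property. If $\xi\sim\mathcal N(0,\Gamma)$, then for all $b_1,\dots,b_N>0$,*

$$\mathbb P\big(|\langle\xi,x_i\rangle-b_i|\ge\epsilon b_i\ \text{ for all } i\big)\ge e^{-3\epsilon N}.$$

*Proof.* For $s>0$, consider the function

$$\ln\det\Sigma-\operatorname{tr}\Sigma-8\epsilon\sum_i\ln(s+x_i^\top\Sigma x_i)$$

of a positive definite matrix $\Sigma$. It tends to $-\infty$ when an eigenvalue tends to $0$ or $\infty$, so it has a maximizer. Set the gradient to zero and multiply on both sides by $\Sigma^{1/2}$. With $y_i=\Sigma^{1/2}x_i$, this gives

$$I-\Sigma=8\epsilon\sum_i\frac{y_iy_i^\top}{s+\|y_i\|^2}.$$

Thus $0\preceq\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le8\epsilon N$.

Let $s\to0$ along a sequence on which $\Sigma$ converges, and keep the same notation for the limits. Put $w_i=y_i/\|y_i\|$ when $y_i\ne0$, and let $B=\epsilon\sum_{y_i\ne0}w_iw_i^\top$. Dropping the other terms before taking the limit gives $8B\preceq I-\Sigma$, that is, $I-4B\succeq(I+\Sigma)/2$. Therefore

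$$\Gamma:=\Sigma^{1/2}(I-4B)^{-1}\Sigma^{1/2}\quad\text{satisfies}\quad\Sigma\preceq\Gamma\preceq2\Sigma(I+\Sigma)^{-1}\preceq I,$$

and the trace bound follows.

Write $\xi=\Sigma^{1/2}u$ with $u\sim\mathcal N(0,(I-4B)^{-1})$, so that $\langle\xi,x_i\rangle=\langle u,y_i\rangle$. The conditions with $y_i=0$ always hold, since $\epsilon\le1$. For the others, apply Lemma 1 with $t_i=b_i/\|y_i\|$. The eigenvalues $\lambda$ of $4B$ lie in $[0,1/2]$, where $1-\lambda\ge4^{-\lambda}$. Hence $\det(I-4B)^{1/2}\ge4^{-2\epsilon N}\ge e^{-3\epsilon N}$. $\square$

*Proof of Theorem 1.* Take $\Gamma$ and $\xi$ from Lemma 2 with $2\epsilon$ in place of $\epsilon$, so that $\operatorname{tr}(I-\Gamma)\le16m$. Let $\zeta\sim\mathcal N(0,(I-\Gamma)/L)$ be independent of $\xi$. Let $A$ be the event that $|\langle\zeta,x_i\rangle|\le1/2$ for all $i$. Then $\mathbb P(A)\ge e^{-2m}$ for either value of $L$:

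- If $L=128Vm$, then $\mathbb E\|\zeta\|^2\le1/(8V)$. Markov's inequality gives $\mathbb P(A)\ge\mathbb P(\|\zeta\|^2\le1/(4V))\ge1/2$.
- If $L=8V\ln(2/\epsilon)$, each constraint fails with probability at most $2e^{-L/(8V)}=\epsilon$. For a centered Gaussian vector, the probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák 1967). So $\mathbb P(A)\ge(1-\epsilon)^N\ge e^{-2m}$.

On $A$, the numbers $b_i=1-\langle\zeta,x_i\rangle$ are at least $1/2$. Apply Lemma 2 conditionally on $\zeta$. For $W=\xi+\zeta$ we get

$$\mathbb P\big(|\langle W,x_i\rangle-1|\ge\epsilon\ \text{ for all } i\big)\ge e^{-2m}e^{-6m}=e^{-8m}.\tag{1}$$

The covariance of $W$ is $\Theta=\Gamma+(I-\Gamma)/L\preceq I$. Each eigenvalue $\lambda$ of $I-\Gamma$ gives an eigenvalue $1-\lambda+\lambda/L\ge L^{-\lambda}$ of $\Theta$, so $\det\Theta\ge L^{-16m}$. The density of $W$ is therefore everywhere at most $L^{8m}$ times that of $G$. With (1), this proves the first claim.

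Now let $k\ge100m$. We have $\det(I+\Theta)\ge2^{\operatorname{tr}\Theta}\ge2^{k-16m}$. Markov's inequality gives

$$\begin{aligned}
\mathbb P(\|W\|^2<k/4)&\le e^{k/8}\,\mathbb Ee^{-\|W\|^2/2}=e^{k/8}\det(I+\Theta)^{-1/2}\le e^{-k/5+6m}\le e^{-14m},\\
\mathbb P(\|W\|^2>4k)&\le e^{-k}\,\mathbb Ee^{\|W\|^2/4}\le e^{-k}2^{k/2}\le e^{-50m}.
\end{aligned}$$

These sum to less than $\frac12e^{-8m}$. Subtract them from (1) and compare densities as before. $\square$

## 3 EmbeddedSieve

The example in Section 2 is hard because $f$ is flat along the hidden direction. The following packing condition measures how much flatness is possible near the optimal value. Let $\mathcal Y_\gamma=\{Ux:x\in\mathcal X,\ f(x)\le f^*+\gamma\}$.

**Assumption 3 (Near-optimality dimension $\beta\in[0,d]$).** For each $\gamma\in(0,1]$, every $\gamma$-separated subset of $\mathcal Y_\gamma$ that lies in a ball of radius 1 has at most $C_0\gamma^{-\beta}$ points.

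The count is taken per unit ball because $U\mathcal X$ can have diameter $2\sqrt n$. For $\beta=d$ and $C_0\ge3^d$ the assumption always holds.

**Searching within one embedding.** Put $a=\eta/4$, $\kappa=1-2a$ and $\rho=a/(16d)$. A tuple $\mathbf z=(z_0,\dots,z_d)$ of *vertices* in $\kappa\mathcal X$ defines the embedding

$$\varphi_{\mathbf z}(y)=z_0+\frac1d\sum_{j=1}^dy_j(z_j-z_0),\qquad y\in[0,1]^d.$$

Its values are convex combinations of the vertices, so they stay in $\kappa\mathcal X$.

**Definition 1 (Accurate tuple).** Let $x^0=x^*-\frac a{2d}U^\top\mathbf 1$ and $x^j=x^0+aU^\top e_j$ for $1\le j\le d$. The tuple $\mathbf z$ is *$t$-accurate* if $\|U(z_j-x^j)\|\le t$ for all $0\le j\le d$.

Since $\|x^j-x^*\|\le2a$, each $x^j$ lies in $\kappa\mathcal X$ and has norm at most $R+1$.

The routine $\mathrm{Search}(\mathbf z,\epsilon)$ is a standard tree search with known smoothness (see Munos 2011). It starts from the cube $[0,1]^d$ at depth 0. At depth $h$ it evaluates $f\circ\varphi_{\mathbf z}$ at the centers of the current cubes. Each cube whose value is within $2^{-h-1}$ of the best value at that depth is split into its $2^d$ dyadic children, and the others are dropped. It stops after evaluating depth $\lceil\log_2(1/\epsilon)\rceil$, or earlier if it exhausts $C_1T_\beta(\epsilon)$ evaluations, with $C_1$ from Lemma 4.

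The *multiple-run algorithm* calls $\mathrm{Search}(\mathbf z,\epsilon)$ for each of the $M=O(\Lambda)$ tuples supplied by Lemma 3. We write $M'=(d+1)M$ for the number of their vertices.

**Comparing different embeddings.** If $\beta<1$, the set $\mathcal Y_\gamma$ cannot contain a long segment. Probing $f$ along a direction $w$ from a near-optimal point then tells us whether $Uw$ is small, although $U$ is unknown. This lets us merge redundant embeddings before searching them in depth.

Fix $\gamma\in(0,1]$ so small that $J=\lceil C_0\gamma^{-\beta}\rceil$ satisfies $J\gamma\le a\rho$. This is possible because $\beta<1$. Given an anchor $\hat x\in\kappa\mathcal X$ and a direction with $\|w\|_\infty\le2$, the test $\mathrm{Short}(w,H)$ checks whether

$$f\Big(\hat x+\frac jJ\,a2^{-h}w\Big)\le f(\hat x)+\frac\gamma2\qquad\text{for all }1\le j\le J,\ \ 0\le h\le H.$$

It proceeds in order of increasing $h$ and returns *false* at the first violation. Otherwise it returns *true*. All its queries lie in $\mathcal X$, since $\kappa+2a=1$. Several scales are needed because, if $Uw$ is very long, the probes at one scale may all land near distant optimizers.

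Algorithm 1 uses the parameters

$$s=\frac\gamma{R+2},\qquad D=\frac\rho s,\qquad H_0=\lceil\log_2(D+R+2)\rceil,\qquad H_1=\big\lceil\log_2\sqrt{32dM'}\,\big\rceil.$$

> **Algorithm 1: EmbeddedSieve** (for $\beta<1$)
>
> **Input:** objective $f$, accuracy $\epsilon$, failure probability $\delta$.
>
> **Initialization:** take the $M$ tuples of Lemma 3 and set $P\leftarrow\emptyset$.
>
> 1. Call $\mathrm{Search}(\mathbf z,\gamma/2)$ for each tuple. Let $\hat x$ be the best point found.
> 2. For each of the $M'$ vertices $z$ in turn:
>    - if $\mathrm{Short}(z-z',H_0)$ is true for some $z'\in P$, skip $z$;
>    - otherwise, add $z$ to $P$ if $\mathrm{Short}(sz,H_1)$ is true.
> 3. Call $\mathrm{Search}(\mathbf z,\epsilon)$ for each $\mathbf z\in P^{d+1}$.
> 4. **Return** the best value observed.

The algorithm halts early if it exhausts $C_2(T_\beta(\epsilon)+\Lambda)$ evaluations, with $C_2$ from Lemma 5.

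## 4 Theoretical Analysis

Let $\mathcal F_\beta$ be the class of functions satisfying Assumptions 1–3. Throughout, $n\ge d$ and $0\le\delta\le1/3$, with $\ln(1/0)=\infty$. Unless stated otherwise, $0<\epsilon\le2^{-7}$. The lower bounds require $C_0$ to exceed a constant depending only on $d$.

**Definition 2 (Minimax budget).** $v^*(\epsilon,\delta)$ is the least $v$ such that some adaptive, possibly randomized algorithm with at most $v$ evaluations satisfies $\mathbb P(r(v)\le\epsilon)\ge1-\delta$ for every $f\in\mathcal F_\beta$.

The first three lemmas give the upper bounds. They and the two lemmas after them are proved in the supplemental material.

**Lemma 3.** *There is a random list of $M=O(\Lambda)$ tuples such that, for every $U$ and $x^*$ as in Assumptions 1 and 2, the following both hold with probability at least $1-\delta$:*

*(i) some tuple is $\rho$-accurate;*

*(ii) $\sum_z\|Uz\|^2\le32dM'$, where the sum is over all vertices.*

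*If $\delta\le e^{-n}$, a single fixed list satisfies (i) and (ii) for all $U$ and $x^*$.*

**Lemma 4.** *There is a constant $C_1$ such that, if $f\in\mathcal F_\beta$, $0<\epsilon\le1/2$ and $\mathbf z$ is $2\rho$-accurate, then $\mathrm{Search}(\mathbf z,\epsilon)$ finds a value at most $f^*+\epsilon$ within $C_1T_\beta(\epsilon)$ evaluations.*

**Lemma 5.** *Let $\beta<1$. There is a constant $C_2$ such that, if $f\in\mathcal F_\beta$ and (i) and (ii) hold, then EmbeddedSieve finds a value at most $f^*+\epsilon$ within $C_2(T_\beta(\epsilon)+\Lambda)$ evaluations.*

Accuracy and confidence each have an unavoidable cost. The accuracy part of the next lemma follows classical arguments.

**Lemma 6.** *For $0\le\beta\le d$, we have $v^*(\epsilon,\delta)\ge c\,(T_\beta(\epsilon)+\Lambda)$.*

Once the objective can be flat along a line, Theorem 1 forces these costs to multiply.

**Lemma 7.** *For $1\le\beta\le d$, we have $v^*(\epsilon,\delta)\ge c\,\epsilon^{-\beta}\min\{n,\ln(1/\delta)/\ell\}$.*

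**Theorem 2.** *If $1\le\beta\le d$, then*

$$c\,\epsilon^{-\beta}\min\Big\{n,\frac{\ln(1/\delta)}\ell\Big\}\ \le\ v^*(\epsilon,\delta)\ \le\ C\,\epsilon^{-\beta}\min\Big\{n,\ln\frac1\delta\Big\}.$$

*In particular, $v^*(\epsilon,0)=\Theta(n\epsilon^{-\beta})$. If $0\le\beta<1$, then*

$$v^*(\epsilon,\delta)=\Theta\Big(T_\beta(\epsilon)+\min\Big\{n,\ln\frac1\delta\Big\}\Big).$$

*For $\delta=0$, both upper bounds are attained by deterministic algorithms.*

*Proof.* By Lemmas 3 and 4, the multiple-run algorithm succeeds with probability at least $1-\delta$ and uses at most $MC_1T_\beta(\epsilon)$ evaluations. Lemmas 3 and 5 give the upper bound for $\beta<1$. The list of tuples is the only source of randomness in either algorithm, and it is fixed when $\delta=0$. The lower bounds are Lemmas 6 and 7. $\square$

The same arguments give a purely geometric statement, in which the points need not lie in the box.

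**Corollary 1.** *Call a finite set $P\subset\mathbb R^n$ universal if, for every $U\in\mathbb R^{d\times n}$ with orthonormal rows, each $y\in\mathbb R^d$ with $\|y\|\le1/2$ is within $\epsilon$ of $UP$. The smallest universal set has $\Theta(n\epsilon^{-d})$ points, with constants depending only on $d$.*

## 5 Conclusion

Whether random embedding can dispense with multiple runs is decided by the near-optimality dimension. Below one, embeddings can be compared at constant average cost, and only a bounded number need a full search. From one onward, no way of sharing evaluations improves on independent runs by more than an iterated logarithm. In that range a guarantee that never fails costs a full factor of $n$, even if only one direction is unknown.

The constants in the upper bounds grow quickly with $d$, $R$ and $1/\eta$, and the fixed list in Lemma 3 is not explicit. Optimizers on the boundary of the box are not covered. The remaining factor $\ell$ would disappear if $L$ in Theorem 1 could be replaced by a quantity depending only on $V$.

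## Supplemental Material

### A.1 On Assumption 2

If $f$ depends on only $d$ coordinates, the norm condition holds with $R=\sqrt d$. Without any condition on the optimizer, the budget is exponential in $n$. To see this, take $u$ uniform in $\{\pm n^{-1/2}\}^n$ and $f(x)=-(\langle u,x\rangle-\sqrt n/2)_+$. By Hoeffding's inequality, each fixed query returns a nonzero value with probability at most $e^{-n/8}$.

### A.2 Proof of Lemma 3

**One vertex.** Let $q=\lceil2d/\rho^2\rceil$. Draw each vertex independently as $z=\frac\kappa q\sum_{l=1}^q\sigma_l$, where the $\sigma_l$ are independent and uniform in $\{\pm1\}^n$.

Fix $x\in\kappa\mathcal X$ with $\|x\|\le R+1$. Let $\mathbb Q$ be the law under which the signs $\sigma_{lj}$ are independent with means $x_j/\kappa$. Under $\mathbb Q$, the vertex has mean $x$ and covariance at most $I/q$. Thus $\mathbb E_{\mathbb Q}\|U(z-x)\|^2\le d/q\le\rho^2/2$, and $\mathbb Q(\|U(z-x)\|\le\rho)\ge1/2$. Since $\kappa\ge3/4$,

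$$\mathbb E\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\prod_j\big(1+x_j^2/\kappa^2\big)^q\le e^{2q(R+1)^2}.$$

By Cauchy–Schwarz, $\mathbb P(\|U(z-x)\|\le\rho)\ge p_0:=\frac14e^{-2q(R+1)^2}$. A tuple is therefore $\rho$-accurate with probability at least $p=p_0^{d+1}$.

The coordinates of $z$ are independent, centered and bounded by 1. For a unit vector $u$, Hoeffding's lemma gives $\mathbb Ee^{\lambda\langle u,z\rangle}\le e^{\lambda^2/2}$. Averaging over $\lambda\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{\langle u,z\rangle^2/4}\le\sqrt2$. By convexity, also $\mathbb Ee^{\|Uz\|^2/(4d)}\le\sqrt2$. Markov's inequality now yields

$$\mathbb P\Big(\sum_z\langle u,z\rangle^2>8M'\Big)\le e^{-M'},\qquad\mathbb P\Big(\sum_z\|Uz\|^2>8dM'\Big)\le e^{-M'}.\tag{2}$$

**The case $\delta>e^{-n}$.** Take $M=\lceil p^{-1}\ln(2/\delta)\rceil$. Then each of (i) and (ii) fails with probability at most $\delta/2$.

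**The case $\delta\le e^{-n}$.** Consider the sets of tuples

$$\{\mathbf z:\ \|Uz_j-y_j\|^2\le\rho^2\text{ for }0\le j\le d\},$$

indexed by the $nd+d(d+1)$ real parameters $(U,y_0,\dots,y_d)$. We use two published facts.

- A family defined by a bounded number of polynomial inequalities of bounded degree has VC dimension at most a constant times its number of parameters (Goldberg and Jerrum 1995).
- For such a family with VC dimension $\Delta$, an i.i.d. sample of size $O(\Delta p^{-1}\ln(2/p))$ meets every member of probability at least $p$, with probability at least $3/4$ (Blumer et al. 1989).

So for $M=Cn$ with $C$ large, (i) holds for all $U$ and $x^*$ simultaneously with probability at least $3/4$.

Next apply the first bound in (2) to a $\frac12$-net of the unit sphere with at most $5^n$ points. The norm of a linear map is at most twice its maximum on such a net. For $C$ large, we obtain $\sum_zzz^\top\preceq32M'I$ with probability at least $3/4$, which gives (ii) for every $U$. Fix a list for which both events hold. $\square$

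### A.3 Proof of Lemma 4

Write $\varphi=\varphi_{\mathbf z}$. By Definition 1,

$$U\varphi(y)=Ux^*-\frac a{2d}\mathbf 1+b+\frac ad(I+E)y,$$

where $\|b\|\le2\rho=a/(8d)$ and each column of $E$ has norm at most $4\rho/a=1/(4d)$. Hence $\|E\|\le1/4$, $\|E\mathbf 1\|\le1/4$, and

$$\frac a{2d}\|y-y'\|\le\|U\varphi(y)-U\varphi(y')\|\le\frac{2a}d\|y-y'\|.\tag{3}$$

Put $u=-(I+E)^{-1}(\frac12E\mathbf 1+\frac dab)$ and $y^*=\frac12\mathbf 1+u$. Then $U\varphi(y^*)=Ux^*$. Also $\|u\|\le\frac43(\frac18+\frac18)=\frac13$, so $y^*\in[0,1]^d$.

Consider the search without its cap. By (3), on a cube of depth $h$ the function $f\circ\varphi$ differs from its central value by at most $2^{-h-1}$. A cube containing $y^*$ therefore has central value at most $f^*+2^{-h-1}$. Since all values are at least $f^*$, such a cube is never dropped. At the last depth its value is at most $f^*+\epsilon$.

It also follows that every cube split at depth $h$ has central value at most $f^*+2^{-h}$. The images of these centers under $U\varphi$ lie in $\mathcal Y_{2^{-h}}$. By (3), they are within distance 1 of $Ux^*$ and are $\frac a{2d}2^{-h}$-separated.

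By Assumption 3, a maximal $2^{-h}$-separated subset of these images has at most $C_02^{h\beta}$ points. The balls of radius $2^{-h}$ about its points cover all the images, and each contains at most $(1+4d/a)^d$ of them. The number of evaluations is thus at most

$$1+2^d(1+4d/a)^dC_0\sum_{0\le h<\lceil\log_2(1/\epsilon)\rceil}2^{h\beta}\le C_1T_\beta(\epsilon).\qquad\square$$

### A.4 Proof of Lemma 5

We analyze the algorithm without its overall cap. Step 1 costs $O(M)$ evaluations, since $\gamma$ is a constant. By (i) and Lemma 4, it gives $f(\hat x)\le f^*+\gamma/2$. The test then has two properties.

**(a)** *If $\mathrm{Short}(w,H)$ is false, then $\|Uw\|>\gamma$ and the call used at most $J\|Uw\|/\gamma$ evaluations.*

By the Lipschitz condition, a violation at level $h$ requires $a2^{-h}\|Uw\|>\gamma/2$. Hence $2^h<\|Uw\|/\gamma$. The call used at most $J(h+1)\le J2^h$ evaluations.

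**(b)** *If $\mathrm{Short}(w,H)$ is true and $\|Uw\|\le2^H$, then $\|Uw\|<\rho$.*

Suppose $\|Uw\|\ge\rho$, and let $h\ge0$ be least with $2^{-h}\|Uw\|\le1$. Then $h\le H$ and $2^{-h}\|Uw\|\ge\rho$. The images under $U$ of $\hat x$ and of the $J$ probes at level $h$ lie in $\mathcal Y_\gamma$ and in a unit ball. They are separated by at least $a\rho/J\ge\gamma$. As $J+1>C_0\gamma^{-\beta}$, this contradicts Assumption 3.

**Size of $P$.** By (ii), every vertex satisfies $\|U(sz)\|\le2^{H_1}$. So by (b), every $z\in P$ has $\|Uz\|<\rho/s=D$. By (a), the images of the points of $P$ are $\gamma$-separated. Hence $|P|\le(1+2D/\gamma)^d=O(1)$.

**Correctness.** Let $\mathbf z$ be a $\rho$-accurate tuple in the list. Each of its vertices has $\|Uz_j\|\le R+2$, so $\|U(sz_j)\|\le\gamma$. By (a), $z_j$ is added to $P$ unless it is skipped.

If it is skipped, then $\mathrm{Short}(z_j-z',H_0)$ is true for some $z'\in P$. Since $\|U(z_j-z')\|\le R+2+D\le2^{H_0}$, property (b) gives $\|U(z_j-z')\|<\rho$. Thus $P^{d+1}$ contains a $2\rho$-accurate tuple, and Step 3 succeeds by Lemma 4.

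**Cost.** In Step 2, the calls with parameter $H_0$ cost at most $M'|P|J(H_0+1)=O(M)$. The true calls with parameter $H_1$ cost at most $|P|J(H_1+1)=O(M)$. By (a), (ii) and Cauchy–Schwarz, the false calls with parameter $H_1$ cost at most

$$J\sum_z\|Uz\|\le JM'\sqrt{32d}=O(M).$$

Step 3 costs at most $|P|^{d+1}C_1T_\beta(\epsilon)$. The total is $O(T_\beta(\epsilon)+\Lambda)$, which fixes $C_2$. $\square$

### A.5 The Hard Instances

**Sets of prescribed dimension.** For an integer $0\le d'\le d$ and $b\in[0,d']$, there is a compact set $Z(d',b)\subset\mathbb R^{d'}$, inside the ball of radius $1/4$ about the origin, with the following properties. For each $\gamma\in(0,1]$, it is covered by at most $2^{d'}\gamma^{-b}$ balls of radius $\gamma$, and it contains a $\gamma$-separated set of at least $c\gamma^{-b}$ points.

For $b=0$ take $\{0\}$. Otherwise let $\lambda=2^{-d'/b}\le1/2$ and

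$$K=\Big\{(1-\lambda)\sum_{j\ge0}\omega_j\lambda^j:\ \omega_j\in\{0,1\}\Big\},\qquad Z(d',b)=\frac{K^{d'}}{4\sqrt{d'}}.$$

For each $j$, the set $K$ is covered by $2^j$ intervals of length $\lambda^j$ whose left endpoints lie in $K$ and are $\lambda^j$-separated. Both properties follow from $2^{jd'}=\lambda^{-jb}$.

Write $Z_\epsilon$ for an $8\epsilon$-separated subset of $Z=Z(d',b)$ with $|Z_\epsilon|\ge c\epsilon^{-b}$.

**Dips.** For $y^*\in Z\times\mathbb R^{d-d'}$, define

$$g_0(y)=\tfrac12\operatorname{dist}\big(y,\,Z\times\mathbb R^{d-d'}\big),\qquad g(y)=g_0(y)-\tfrac12\big(4\epsilon-\|y-y^*\|\big)_+.\tag{4}$$

The function $g$ is 1-Lipschitz and has minimum $-2\epsilon$ at $y^*$. If $\|y^*\|\le1/2$, then $f(x)=g(Ux)$ satisfies Assumption 2 with $x^*=U^\top y^*$.

Since $g+2\epsilon\ge g_0$, the set $\mathcal Y_\gamma$ lies within $2\gamma$ of $Z\times\mathbb R^{d-d'}$. Its part in any unit ball is covered by at most $C(d)\gamma^{-(b+d-d')}$ balls of radius $4\gamma$. So Assumption 3 holds with $\beta=b+d-d'$.

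Outside the open ball of radius $4\epsilon$ about $y^*$, which we call the *dip*, we have $g=g_0\ge0$. Fix an algorithm's random seed and run it on the *background* $g_0(Ux)$. If no query is mapped by $U$ into the dip, the algorithm makes the same queries on $f$ and has regret at least $2\epsilon$. In each family below, the background is the same for all instances.

**A hidden direction.** Put $k=n-d+1\ge n/d$ and write $x=(x',x'')\in\mathbb R^{d-1}\times\mathbb R^k$. Let $G\sim\mathcal N(0,I_k)$, conditioned on $\sqrt k/2\le\|G\|\le2\sqrt k$. For $z\in\mathbb R^{d-1}$ with $\|z\|\le1/4$, set

$$Ux=\Big(x',\frac{\langle G,x''\rangle}{\|G\|}\Big),\qquad t=\frac{\sqrt k}{8\|G\|}\in\Big[\frac1{16},\frac14\Big],\qquad y^*=(z,t).\tag{5}$$

Then $\|y^*\|\le1/2$. Put $\tilde x=8x''/\sqrt k$, so that $\|\tilde x\|^2\le64$ for $x\in\mathcal X$. The last coordinate of $Ux-y^*$ is $t(\langle G,\tilde x\rangle-1)$. Hence $Ux$ can lie in the dip only if

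$$\|x'-z\|<4\epsilon\quad\text{and}\quad|\langle G,\tilde x\rangle-1|<64\epsilon.\tag{6}$$

### A.6 Proof of Lemma 6

Take an algorithm with budget $v\ge1$ and failure probability at most $\delta$ on every $f\in\mathcal F_\beta$. Its failure probability on a random instance from $\mathcal F_\beta$ is also at most $\delta$.

**Accuracy, $\beta>0$.** Let $U$ select the first $d$ coordinates. Use (4) with $d'=d$, $b=\beta$ and $y^*$ uniform in $Z_\epsilon$. The possible dips are disjoint, so the queries on the background meet at most $v$ of them. Hence $v\ge\frac23|Z_\epsilon|\ge c\epsilon^{-\beta}$.

**Accuracy, $\beta=0$.** Use the same $U$. Let $\lambda_h=4^{-h-1}$, $o_0=0$ and $o_h=o_{h-1}+\omega_h\lambda_he_1$, with independent uniform signs $\omega_h$. Let $\mathcal B_h$ be the open ball of radius $\lambda_h$ about $o_h$, and set

$$g(y)=-\sum_{h\ge0}\min\big\{\lambda_h/2,\ (\lambda_h-\|y-o_h\|)_+\big\}.$$

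The two candidates for $\mathcal B_{h+1}$ are disjoint and lie within $\lambda_h/2$ of $o_h$. The summands therefore vary on annuli with disjoint interiors, and $g$ is 1-Lipschitz. Its minimizer $\lim_ho_h$ has norm at most $1/12$.

Outside $\mathcal B_h$ we have $g\ge f^*+\lambda_h/2$. So for $\gamma<1/8$, the set $\mathcal Y_\gamma$ lies in a ball of radius $8\gamma$. The volume bound then gives Assumption 3 for all $\gamma$, with $\beta=0$ and $C_0=17^d$.

Let $H\ge c\ln(1/\epsilon)$ be the largest integer with $\lambda_H/2>\epsilon$. Success requires a query $x$ with $Ux\in\mathcal B_H$. After each query, reveal $\omega_1,\dots,\omega_h$, where $h$ is the first level with $Ux\notin\mathcal B_h$. These signs determine the answer, and the unrevealed signs remain uniform.

A query reveals more than $i$ new signs with conditional probability at most $2^{-i}$. So $v$ queries reveal at most $2v$ signs in expectation. Success reveals at least $H$ signs, whence $2v\ge\frac23H$.

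**Confidence.** Use (4) and (5) with $g_0=0$, $z=0$, and $2^{-7}$ in place of $\epsilon$. For $\gamma<2^{-6}$ the set $\mathcal Y_\gamma$ lies in a ball of radius $2\gamma$. The volume bound then gives Assumption 3 for all $\gamma$, with $C_0=129^d$ and any $\beta\ge0$. Missing the dip gives regret $2^{-6}>\epsilon$.

Suppose $v\le k/100$. Fix the seed and apply the second part of Theorem 1 to the vectors $\tilde x_i$ of the background queries, with width parameter $1/2$, $V=64$ and $m=v$. Here $L\le512\ln4$. By (6), the algorithm fails with probability at least $e^{-Cv}$ for every seed. So $\delta\ge e^{-Cv}$. Together with the case $v>k/100$, this gives $v\ge c\Lambda$. $\square$

### A.7 Proof of Lemma 7

Take an algorithm as in A.6. Use (4) and (5) with $d'=d-1$, $b=\beta-1$, and $z$ uniform in $Z_\epsilon$ and independent of $G$. These instances belong to $\mathcal F_\beta$. Their background is $\frac12\operatorname{dist}(x',Z)$, which depends on neither $z$ nor $G$. Put

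$$m=\max\Big\{1,\frac{128\,\epsilon v}{|Z_\epsilon|}\Big\}.$$

We have $|Z_\epsilon|\ge c\epsilon^{1-\beta}$, and $v\ge c\epsilon^{-\beta}$ by Lemma 6. Hence $m\le C\epsilon^\beta v$, and it suffices to prove

$$m\ge c\min\{n,\ln(1/\delta)/\ell\}.$$

This is clear if $m>k/100$, so assume $m\le k/100$.

Fix the seed and let $x_1,\dots,x_v$ be the queries on the background. The index sets $I_z=\{i:\|x_i'-z\|<4\epsilon\}$, for $z\in Z_\epsilon$, are disjoint. So at least half of the points $z$ have $|I_z|\le2v/|Z_\epsilon|$, and hence $64\epsilon|I_z|\le m$.

For each such $z$, apply the second part of Theorem 1 to $(\tilde x_i)_{i\in I_z}$, with width parameter $64\epsilon\le1/2$ and $V=64$. By (6), all queries miss the dip with probability at least $\frac12(eL)^{-8m}$ over $G$. Averaging over $z$ and the seed gives

$$\delta\ge\tfrac14(eL)^{-8m},\qquad L\le C\min\{m,\ln(1/\epsilon)\}.$$

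This is impossible if $\delta=0$. Otherwise it gives $\ln(1/\delta)\le10m\ln(eL)$. If $m\ge\ln(1/\delta)$, we are done because $\ell\ge1$. If not, then $L\le C\ln(1/\max\{\epsilon,\delta\})$. In that case $\ln(eL)\le C\ell$, and $m\ge c\ln(1/\delta)/\ell$. $\square$

### A.8 Proof of Corollary 1

For the upper bound, take the fixed list of Lemma 3 with $R=1$ and $\eta=1/2$. Let $P$ be the union, over its $O(n)$ tuples, of the images under $\varphi_{\mathbf z}$ of a grid of spacing $\epsilon$ in $[0,1]^d$. Given $U$ and $y$, put $x^*=U^\top y$. By A.3, an accurate tuple has $U\varphi_{\mathbf z}(y^*)=y$ for some $y^*\in[0,1]^d$. By (3), the grid point nearest to $y^*$ is mapped within $\epsilon$ of $y$.

For the lower bound, let $P$ be universal. Comparing volumes gives $|P|\ge c\epsilon^{-d}$. Treat the points of $P$ as the queries in A.7 with $\beta=d$ and $v=|P|$, and replace $V=64$ by $\max\{1,\max_i\|\tilde x_i\|^2\}$. If $m\le k/100$, Theorem 1 still gives positive probability that $UP$ misses the dip. Since $\|y^*\|\le1/2$, this contradicts universality. Hence $m>k/100$, and $|P|\ge cn\epsilon^{-d}$. $\square$
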